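# The firing-rate cost of routing by avalanches

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention can route a signal by synchronizing a sending population whose receiver responds only to avalanches of at least $\theta$ spikes. It has been suggested that this could explain nearly all-or-none routing with a small change in firing rate. Here we determine how small that change can be. We consider stationary networks of excitatory, non-leaky Eurich–Herrmann–Ernst units with arbitrary connectivity, in which attention acts by disinhibition.

If attention only adds external drive, as in the model of Schünemann and Ernst, raising the transmitted fraction of spikes from $\eta$ to $1-\eta$ multiplies the rate by at least $(1-\eta)/\eta$. Suppose instead that control neurons may relay activity of the network, and that each sending neuron receives total weight at most $\alpha<1$. For fixed $0<\eta<1/2$ and $(1-\alpha)\theta\to\infty$, the least relative rate increase is then
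$$\big(2\Phi^{-1}(1-\eta)+o(1)\big)\sqrt{(1-\alpha)/\theta},$$
where $\Phi$ is the standard normal distribution function. At fixed coupling, rate increase and transmitted fraction, we also find the exact exponential growth rate of the best selectivity in $\theta$. A circuit with one control neuron attains both limits.

## I. Introduction

A neuron in visual area V4 that receives signals from two stimuli responds mainly to the attended one [1, 2]. For stimuli of equal contrast, the accompanying rate changes in the sending areas are modest [3]. Several mechanisms could amplify such changes, including coherence between oscillations [4], inhibitory synchrony [5], and activation of pathways by hubs [6].

Schünemann and Ernst [7] proposed a mechanism that can be analyzed exactly. In their network of Eurich–Herrmann–Ernst (EHE) units [8], attention releases a small control population, which triggers large avalanches in the sender. Only avalanches that reach a size threshold drive the receiver. They report that a 30% rate increase raises the correlation between stimulus and receiver by 60%. They also suggest that enhanced synchrony might turn a very small rate advantage into nearly complete selection.

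Their analysis rests on the avalanche distributions of Schünemann, Ernst and Kesseböhmer [9], which hold for arbitrary non-negative couplings. These formulas evaluate a given network. They do not say what the best network can achieve, and we know of no published bound of that kind.

In this paper we optimize over all EHE networks in which attention only adds excitation. Control through external drive turns out to have a limit that no threshold can remove. A control neuron that relays activity of the network does much better. The rate increase it needs is of order $\sqrt{(1-\alpha)/\theta}$, and as $(1-\alpha)\theta\to\infty$ no circuit of any size or topology improves even the constant. The proof represents avalanches as percolation clusters on nested random forests, and then shows that stars give the most concentrated cluster sizes.

## II. Results

### A. Neural populations

An EHE network consists of finitely many non-leaky units with firing threshold 1. A spike of unit $j$ lowers its potential by 1 and adds $w_{ij}\ge0$ to the potential of each unit $i$. In each time step at most one unit receives an external input $u_0$, with unit $k$ chosen with probability $p_k$. Any resulting avalanche ends before the next step.

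As in [9], we assume $u_0+\sum_jw_{ij}<1$ for all $i$, so a unit fires at most once per avalanche. All statistics refer to the uniform stationary state used in [7, 9] (Methods A).

A set $A$ of units is the sending population. All other units may serve as control circuitry. The *size* of an avalanche is its number of spikes in $A$, and the avalanche is transmitted if its size is at least an integer $\theta\ge2$. Let $r>0$ be the spike rate of $A$, let $r_\theta$ be the rate of transmitted spikes, and put $q=r_\theta/r$.

### B. Routing networks

A *switch* is a pair of networks on the same units: $(W,p)$ without attention and $(W',p')$ with attention, where
$$W\le W',\qquad p\le p'\qquad\text{entrywise}.$$
This includes disinhibition of any set of units, since silencing a unit amounts to removing its inputs. Primes always refer to the attended condition. A switch

- is *drive-only* if $W=W'$, as in [7];
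- has *coupling at most* $\alpha\in(0,1)$ if $\sum_jw'_{ij}\le\alpha$ for all $i\in A$;
- has *modulation at most* $\delta>0$ if $r'\le(1+\delta)r$.

We measure routing by the *gap* $q'-q$ and the *selectivity* $\Sigma=r'_\theta/r_\theta$. For two identical channels of which one is attended, $\Sigma$ is the quantity identified in [7] with the ratio of the two stimulus–receiver correlations.

Our bounds will be attained by the following *relay network*. A hub is the only driven unit. It projects with weight $\alpha$ to $n$ units of $A$, and with weight $\omega<1$ to one control neuron. The control neuron projects with weight $\alpha$ to $n'-n$ further units of $A$ and is silenced without attention. The hub and the control neuron lie outside $A$.

### C. Analytical treatment of avalanches

In a finite rooted forest, let each vertex be open independently with probability $\alpha$. The *cluster* consists of the open vertices all of whose ancestors are open.

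**Proposition 1 (nested percolation).** *For every switch with coupling at most $\alpha$ there is a finite measure $\mu$ on the following data: a finite rooted forest $F'$, a subforest $F$ closed under taking ancestors, integers $0\le b\le b'\le1$, and open or closed marks on $F'$. It has two properties.*

1. *Given the other data, the marks are independent and open with probability $\alpha$.*
2. *Let $X,X'$ be the cluster sizes in $F,F'$, and put $S=b+X$ and $S'=b'+X'$. For $s\ge1$, the rates of avalanches of size $s$ without and with attention are $\mu(S=s)$ and $\mu(S'=s)$.*

In particular $S\le S'$, although attention may change the stationary distribution of membrane potentials.

Write $B_n$ for a binomial variable with parameters $n$ and $\alpha$. It is the cluster size of $n$ isolated roots, or equivalently the number of open leaves of a star.

**Proposition 2 (stars are extremal).** *Let $X$ be the cluster size in a random finite forest that is independent of its marks. Let $1\le s<t$ be integers. Then*
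$$\mathbb P(X\ge s)\ge\mathbb P(B_n\ge s)\quad\Longrightarrow\quad\mathbb P(X\ge t)\ge\mathbb P(B_n\ge t),\tag{1}$$
*and*
$$\mathbb P(s\le X<t)\le\sup_n\mathbb P(s\le B_n<t).\tag{2}$$

### D. Effect of one additional spike

**Theorem 1.** *(a) Every drive-only switch satisfies $r'_\theta-r_\theta\le r'-r$.*

*(b) Every switch satisfies $r'_\theta-r_\theta\le\theta(r'-r)$. The supremum of the gap over all switches with modulation at most $\delta$, with any coupling below 1, is*
$$\min\Big\{1,\frac{\theta\delta}{1+\delta}\Big\}.$$

Part (a) says that a drive-only control population never reduces the rate of blocked spikes. Equivalently,
$$r'(1-q')\ge r(1-q).\tag{3}$$
Raising the transmitted fraction from 10% to 90% therefore takes at least a ninefold firing rate, whatever the threshold and the weights.

The extremal networks for part (b) have $\alpha\to1$, so their synapses transmit almost deterministically. We next take account of the noise present at a given $\alpha$.

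### E. The square-root law

Put
$$\sigma=\sqrt{(1-\alpha)\theta},\qquad\psi(y)=2\Phi(y/2)-1.$$

**Theorem 2.** *The supremum of the gap over all switches with coupling at most $\alpha$ and modulation at most $\delta$ is*
$$\psi\left(\delta\sqrt{\frac{\theta}{1-\alpha}}\right)+O(\sigma^{-1/28}),\tag{4}$$
*with an absolute implied constant. For fixed $0<\eta<1/2$ and $\sigma\to\infty$, the infimum of the modulations that allow $q\le\eta$ and $q'\ge1-\eta$ at coupling at most $\alpha$ is*
$$\big(2\Phi^{-1}(1-\eta)+o(1)\big)\sqrt{\frac{1-\alpha}{\theta}}.\tag{5}$$
*Relay networks attain both expressions.*

The change from 10% to 90% thus costs asymptotically a relative rate increase of $2.56\sqrt{(1-\alpha)/\theta}$.

### F. Selectivity at fixed rate modulation

We now fix the modulation and require that a fraction $\kappa$ of the attended spikes be transmitted.

**Theorem 3.** *Fix $\alpha,\kappa\in(0,1)$ and $\delta>0$, and put $x=\delta/((1+\delta)\kappa)$. Let $\Sigma^*$ be the supremum of the selectivity over switches with coupling at most $\alpha$, modulation at most $\delta$, and $q'\ge\kappa$.*

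*(a) If $x<1-\alpha$, then $\theta^{-1}\log\Sigma^*\to\Lambda_\alpha(x)>0$ as $\theta\to\infty$, where*
$$\Lambda_\alpha(x)=\log\frac1{1-x}+\frac{1-\alpha-x}{\alpha}\log\frac{1-\alpha-x}{(1-\alpha)(1-x)}.$$

*(b) If $x>1-\alpha$, then $\Sigma^*=\infty$ for all large $\theta$.*

*(c) If $x<1$, the drive-only switches in this class satisfy $\Sigma\le1/(1-x)$ for every $\theta$.*

The advantage of relaying is already visible at the default parameters of [7]. There $\theta=5$, $\delta=0.3$, and each sending unit receives total weight $\alpha=0.75\cdot0.9+0.095=0.77$.

Take the relay network with $n=3$, $n'=4$ and $\omega=0.999$, and count the hub as part of $A$. Without attention no avalanche reaches size 5, so $\Sigma=\infty$. Moreover,
$$\frac{r'}{r}-1=\frac{\omega\alpha}{1+3\alpha}<0.24,\qquad q'=\frac{5\omega\alpha^4}{1+3\alpha+\omega\alpha}>0.43.$$
By Theorem 1(a), every drive-only switch with modulation at most $0.3$ and $q'\ge0.43$ has $\Sigma<2.2$.

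## III. Discussion

Within the EHE framework, a small rate change can support nearly all-or-none routing, as suggested in [7], but a drive-only control population cannot achieve this. Such a population starts new avalanches, so every additional transmitted spike is an additional spike. A relaying control neuron lifts existing avalanches across the threshold. It needs only enough extra spikes to overcome their size fluctuations, which for the best network are of order $\sqrt{(1-\alpha)\theta}$.

This suggests an experimental test. Under drive-only control, the absolute rate of avalanches of any given size cannot fall with attention. In the relay network, the rate of avalanches just below the threshold does fall.

Our bounds concern stationary, non-leaky networks in which attention only adds excitation. They do not cover mechanisms that also withdraw excitation from the sender, or competition between stimuli of unequal contrast as in [3]. The error term in (4) is not optimized and is uninformative for small $\theta$. Theorem 1 and the numerical example hold without any limit.

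## IV. Methods

We write $\mu[Y]$ for $\int Y\,d\mu$, and $\mu[Y;U]$ for the integral over an event $U$.

### A. Network model

We use one result from [9, Sec. III and App. F]. The uniform distribution on the inhabited region of phase space is stationary. For a set $I$ of units, let $V_I$ be the diagonal matrix with entries $\sum_{j\in I}w_{ij}$. In the stationary state, the probability per step that unit $k\in I$ starts an avalanche in which exactly the units of $I$ fire is
$$\lambda(k,I)=u_0p_k\,\frac{\det(V_I-W)_{I\setminus\{k\}}\;\det(\mathbb 1-V_I-W)_{I^c}}{\det(\mathbb 1-W)}.\tag{6}$$
Subscripts denote principal submatrices.

The link between (6) and spanning trees also goes back to [9]. We use it in the following form. Let each unit $i\ne k$ independently point to $j$ with probability $w_{ij}$, and nowhere with the remaining probability. Let $T_k$ consist of $k$ and the units whose arrows lead to $k$.

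By the directed matrix-tree theorem, the probability of having no cycle or loop is $\det(\mathbb 1-W)_{\{k\}^c}$. The probability that in addition $T_k=I$ is the product of the two determinants in the numerator of (6). The first sums over trees on $I$ rooted at $k$, and the second over rooted forests on $I^c$. Cramer's rule now gives
$$\lambda(k,I)=\lambda_k\,\mathbb P(T_k=I\mid\text{no cycle}),\qquad\lambda_k=u_0p_k\sum_{m\ge0}(W^m)_{kk}.\tag{7}$$
In a switch, $\lambda_k\le\lambda'_k$.

The relay network has no cycles, and we choose $u_0<1-\max\{\alpha,\omega\}$. Put $t_n=\mathbb P(B_{n-1}\ge\theta-1)$, so that $\mathbb E[B_n;B_n\ge\theta]=n\alpha t_n$. By (7), the rates per hub spike are
$$\begin{aligned}r&=n\alpha,&r'&=(1-\omega)n\alpha+\omega n'\alpha,\\ r_\theta&=n\alpha t_n,&r'_\theta&=(1-\omega)n\alpha t_n+\omega n'\alpha t_{n'}.\end{aligned}\tag{8}$$

Equal weights need not give ergodic dynamics. For irrational $u_0$, an arbitrarily small generic reduction of the nonzero weights makes the active part of the network ergodic [9, Thm. C.4]. By (6), it changes the rates arbitrarily little.

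### B. Nested forests: proof of Proposition 1

We use cycle popping [10]. Give each unit other than $k$ an infinite stack of independent cards, each showing an arrow or a blank. Whenever the visible arrows form a cycle, remove the cards of that cycle. If blanks have positive probability at every unit, then any order of removals terminates almost surely, with the same result. The final cards are distributed as independent cards conditioned on having no cycle.

Avena and Gaudillière [11] used shared stacks to couple forests with different parameters. That coupling is not monotone for the whole forest [12], but we need only the tree of the prescribed root $k$.

**Construction.** We use the following cards.

- At $i\in A$, a card points to $j$ with probability $w'_{ij}/\alpha$, and its arrow is open with probability $\alpha$.
- At $i\notin A$, a card points to $j$ with probability $w'_{ij}$, and its arrow is always open.
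- Independently, an arrow from $i$ to $j$ is *basic* with probability $w_{ij}/w'_{ij}$.

Open arrows therefore have probabilities $w'_{ij}$, and open basic arrows have probabilities $w_{ij}$.

We pop in two stages, always choosing the first eligible cycle in a fixed order. First pop cycles of open basic arrows until none remains. Let $R$ be the set of units other than $k$ from which visible basic arrows, open or closed, then lead to $k$. Next pop cycles of open arrows until none remains. Let $R'$ be the set of units other than $k$ from which visible arrows, open or closed, lead to $k$ at the end.

By the popping theorem, the units joined to $k$ by open basic arrows after the first stage have the law in (7) for $W$. Every removal in the first stage is also legal for $W'$. Hence the units joined to $k$ by open arrows at the end have the law in (7) for $W'$.

A unit whose arrows lead to $k$ is on no cycle. The cards of $R$ therefore survive the second stage, and $R\subseteq R'$. Put $F=R\cap A$ and $F'=R'\cap A$. The parent of a vertex is the next unit of $A\setminus\{k\}$ along its arrows, if there is one. With $b=b'=\mathbf 1_{k\in A}$, the two avalanche sizes are $b+X$ and $b'+X'$.

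**Independence of the marks.** We claim that the final card of a unit in $R'$ is never part of a cycle of visible arrows, whether open or closed. Suppose it were. Since the final arrows lead to $k$, some card of that cycle is removed later. Each unit shows only one arrow, so the first such removal takes the whole cycle, including the supposedly final card. This is a contradiction.

Changing the marks on the final cards of $F'$ therefore changes neither the sequence of removals nor $R$ and $R'$. Record all cards that were ever visible, omitting only these marks. Each possible record is a cylinder event that puts no restriction on the omitted marks. Given the record, they are consequently independent and open with probability $\alpha$.

Give this law the weight $\lambda_k$. Add, with weight $\lambda'_k-\lambda_k$, the same law with $F$ replaced by the empty forest and $b$ by 0. Summing over $k$ yields $\mu$. ∎

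### C. Cluster size distributions

We compute one derivative in two ways, by Russo's formula [13] and by exploring the cluster. Related uses of explorations appear in percolation [14] and in the study of decision trees [15].

Fix a forest. Explore the cluster by querying, in a fixed order, roots and vertices whose parent is already known to be in the cluster. Read the answers from an infinite sequence of independent Bernoulli($\alpha$) variables. Let $\tau_s$ be the position of its $s$-th one. Then
$$\mathbb E[s-\alpha\tau_s]=0,\qquad\mathbb E[(s-\alpha\tau_s)^2]=s(1-\alpha).$$

Let $U$ be an increasing event of the marks that is determined by the first $\tau_s$ entries of the sequence. Its probability is a sum of terms $\alpha^s(1-\alpha)^{\tau_s-s}$, which may be differentiated termwise. Let $\operatorname{piv}(U)$ count the open vertices whose closing destroys $U$, with value zero outside $U$. Russo's formula gives
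$$\mathbb E\operatorname{piv}(U)=\alpha\frac{d}{d\alpha}\mathbb P(U)=\frac{\mathbb E[(s-\alpha\tau_s)\mathbf 1_U]}{1-\alpha}.\tag{9}$$

**Proof of Proposition 2.** When $X=s$, all $s$ cluster vertices are pivotal for $\{X\ge s\}$. Hence
$$s\,\mathbb P(X=s)\le\frac{\mathbb E[(s-\alpha\tau_s)\mathbf 1_{X\ge s}]}{1-\alpha}.\tag{10}$$
Equality holds for a forest of isolated roots. Both statements survive averaging over the forest.

Extend $B_n$ to real $n\ge0$ by using an independent number $\hat n\in\{\lfloor n\rfloor,\lfloor n\rfloor+1\}$ of trials with mean $n$. If $\mathbb P(X\ge s)=0$, both claims are immediate. Otherwise $0<\mathbb P(X\ge s)<1$, so there is a real $n$ with $\mathbb P(B_n\ge s)=\mathbb P(X\ge s)$. By monotonicity in $n$, it suffices to treat this value.

Realize $\{B_n\ge s\}$ as $\{\tau_s\le\hat n\}$. Pointwise,
$$(\mathbf 1_{\tau_s\le\hat n}-\mathbf 1_{X\ge s})(\lfloor n\rfloor+1-\tau_s)\ge0.$$
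The two events have equal probability, so $\mathbb E[\tau_s;B_n\ge s]\le\mathbb E[\tau_s;X\ge s]$. By (10) and its equality case, $\mathbb P(X=s)\le\mathbb P(B_n=s)$. Subtracting gives
$$\mathbb P(X\ge s+1)\ge\mathbb P(B_n\ge s+1).$$
Induction proves (1) for all real $n$.

For the matching value of $n$, it follows that $\mathbb P(s\le X<t)\le\mathbb P(s\le B_n<t)$. The right side is an average over two integer values of $n$, which proves (2). ∎

We also need to know that small clusters are rarely tall. Let $Z_d$ be the number of cluster vertices in generation $d$, with roots in generation 1. Let $H$ be the number of nonempty generations.

**Lemma.** *For every finite forest and every integer $h\ge1$,*
$$\mathbb P(H\ge h,\ X<\theta)\le\frac{32\,\theta^2}{h^2\sigma}.\tag{11}$$

*Proof.* For $j\ge1$, apply (9) with $s=\theta$ to $U=\{Z_d\ge j\}\cup\{X\ge\theta\}$. By Cauchy–Schwarz, the right side of (9) is at most $\theta/\sigma$. On $\{Z_d=j,\ X<\theta\}$, any cluster vertex of generation $d$ and all its ancestors are pivotal. Hence
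$$\mathbb P(Z_d=j,\ X<\theta)\le\frac{\theta}{d\sigma}.$$

Count the integers $d\in(h/2,h]$ for which $1\le Z_d\le4\theta/h$ and $X<\theta$. The expected count is at most $8\theta^2/(h\sigma)$. On the event in (11), fewer than $h/4$ generations have more than $4\theta/h$ vertices, so the count is at least $h/4$. Markov's inequality gives (11). ∎

### D. Linear bounds: proof of Theorem 1

For fixed $W$, every rate in (6) is nondecreasing in $p$. So is the blocked rate $r-r_\theta$, which proves (a).

For integers $0\le S\le S'$,
$$S'\mathbf 1_{S'\ge\theta}-S\mathbf 1_{S\ge\theta}\le S'-S+(\theta-1)\mathbf 1_{S<\theta\le S'}\le\theta(S'-S).\tag{12}$$
Integrating against $\mu$ gives the inequality in (b). It implies
$$q'-q\le\frac{r'_\theta-r_\theta}{r'}\le\frac{\theta\delta}{1+\delta}.$$

Conversely, take $n=\theta-1$, $n'=\theta$ and $\omega<\min\{1,\delta(\theta-1)\}$ in (8). The modulation is at most $\delta$, and
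$$q=0,\qquad q'=\frac{\omega\theta\alpha^{\theta-1}}{\theta-1+\omega}.$$
Let $\alpha\to1$ and let $\omega$ approach its upper limit. ∎

### E. The square-root law: proof of Theorem 2

Put $\gamma=\sigma^{-1/28}$ and $y=\delta\theta/\sigma$. We may assume that $\gamma$ is below a small absolute constant, since (4) is otherwise trivial. We may also assume $y\le1/\gamma$. Indeed, the optimal gap is at most 1 and is nondecreasing in $\delta$, while $\psi(1/\gamma)=1-O(\gamma)$.

Since $\theta\ge\sigma^2$, we have $\sigma/\theta\le\gamma^{28}$ and $\delta\le\gamma^{27}$. On $[0,\infty)$, the function $\psi$ is increasing, concave and 1-Lipschitz, with $\psi(0)=0$.

**Construction.** Take
$$n=\lceil(\theta-y\sigma/2)/\alpha\rceil,\qquad n'=\lfloor(1+\delta)n\rfloor,\qquad\omega=1-\gamma.$$
The modulation is at most $\delta$. The variables $B_{n-1}$ and $B_{n'-1}$ have means $\theta\mp y\sigma/2+O(\gamma^{-2})$ and variances $\sigma^2(1+O(\gamma^{27}))$. The Berry–Esseen theorem and (8) give
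$$q=\Phi(-y/2)+O(\gamma),\qquad q'=\Phi(y/2)+O(\gamma).\tag{13}$$

**Upper bound.** The difficulty is that a network might add spikes only to those avalanches that narrowly miss the threshold. To exclude this, we reveal a sparse sample of each avalanche. The sample estimates the number of added spikes, while leaving enough randomness to apply Proposition 2.

*Step 1: reduction to threshold crossings.* Rescale $\mu$ so that $r=\theta$, and put $D=X'-X$. Then
$$\mu[X]\le\theta,\qquad\mu[D]\le r'-r\le y\sigma.$$
Every crossing $S<\theta\le S'$ lies in $\mathcal E=\{X<\theta,\ X+D\ge\theta-1\}$. By (12),
$$q'-q\le\frac{r'_\theta-r_\theta}{r}\le\delta+\mu(\mathcal E).\tag{14}$$

*Step 2: removing large increments and tall clusters.* Markov's inequality gives $\mu(D>\sigma/\gamma^2)\le\gamma$.

Let $H$ be the height of the cluster in $F$, and put $h=\lceil\gamma^9\theta\rceil$. Since $H\le X$, we have $\mu(H\ge h)\le\theta/h$. Condition on $F$ and the marks in its first $h$ generations. Apply (11) to the forest below the cluster vertices of generation $h$. This gives
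$$\mu(H\ge2h,\ X<\theta)\le\frac{32\,\theta^3}{h^3\sigma}\le32\gamma.$$

Let $\mathcal E^*=\mathcal E\cap\{D\le\sigma/\gamma^2,\ H<2h\}$. Then $\mu(\mathcal E\setminus\mathcal E^*)\le33\gamma$. On $\mathcal E^*$ we have $X\ge(1-\gamma)\theta$, so $\mu(\mathcal E^*)\le2$.

*Step 3: sampling.* We use a version of the ghost field of percolation theory [16]. Select each vertex $v$ of $F'$ independently with probability
$$\pi_v=\begin{cases}\pi_1=\gamma^{-3}/\theta,&v\in F,\\ \pi_2=\gamma^{-5}/\sigma,&v\in F'\setminus F,\end{cases}$$
and include this randomness in $\mu$. Let $Q$ be the set of selected vertices in the cluster $C'$ of $F'$. Then
$$\hat X=|Q\cap F|/\pi_1,\qquad\hat D=|Q\setminus F|/\pi_2$$
are conditionally unbiased estimates of $X$ and $D$. Let $K'$ consist of $Q$ and its ancestors, and put $K=K'\cap F$. Note that $|K|\le H|Q|$.

Fix forests and marks in $\mathcal E^*$. Over the random selection,
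$$\operatorname{Var}\hat X\le\gamma^3\theta^2,\qquad\operatorname{Var}\hat D\le\gamma^3\sigma^2,\qquad\mathbb E|K|\le2h(\gamma^{-3}+\gamma^{-7})\le8\gamma^2\theta.$$
With probability at least $1-10\gamma$, we therefore have
$$|\hat X-X|\le\gamma\theta,\qquad|\hat D-D|\le\gamma\sigma,\qquad|K|\le\gamma\theta.$$

Define the event
$$\Gamma=\{\hat X\ge(1-2\gamma)\theta,\ \ \hat D\le2\sigma/\gamma^2,\ \ |K|\le\gamma\theta\},$$
which depends only on $(F,F',Q)$. Using $\gamma\sigma\ge1$, we obtain
$$\mu(\mathcal E)\le53\gamma+\mu\big(\Gamma\cap\{\theta-\hat D-2\gamma\sigma\le X<\theta\}\big).\tag{15}$$

*Step 4: the conditional law is again percolation.* Given $(F,F',Q)$, the vertices of $K'$ are open. The rest of $C'$ has the law of the cluster in the forest $F'\setminus K'$, reweighted by the product of $1-\pi_v$ over its vertices.

On this forest define, starting from the leaves,
$$z_v=(1-\pi_v)\prod_{w\text{ child of }v}g_w,\qquad g_v=1-\alpha+\alpha z_v,\qquad\alpha_v=\frac{\alpha z_v}{g_v}.$$
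By induction $z_v\le1$, so $\alpha_v\le\alpha$.

For a possible cluster $J$, let $\partial J$ consist of the vertices outside $J$ that are roots or have their parent in $J$. The factors $g_w$ of non-roots cancel, giving
$$\prod_{v\in J}\alpha_v\prod_{v\in\partial J}(1-\alpha_v)=\frac{(1-\alpha)^{|\partial J|}\prod_{v\in J}\alpha(1-\pi_v)}{\prod_{v\text{ root}}g_v}.$$
The reweighted cluster is thus the cluster of independent marks with probabilities $\alpha_v$.

Such a cluster can be generated in two steps. First delete each vertex, together with its descendants, with probability $1-\alpha_v/\alpha$. Then open each remaining vertex with probability $\alpha$. Restricting to $F\setminus K$ shows that Proposition 2 applies to the conditional law of $X-|K|$.

*Step 5: comparison with the binomial.* On $\Gamma$, the event in (15) places $X-|K|$ in an interval of length $\ell=\hat D+2\gamma\sigma$ whose left endpoint is at least $(1-2\gamma)\theta$. We bound the probability that $B_n$ lies in such an interval.

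If $n\alpha\le(1-3\gamma)\theta$, Chebyshev's inequality gives at most $\sigma^2/(\gamma\theta)^2\le\gamma$. Otherwise $B_n$ has variance at least $(1-3\gamma)\sigma^2$. The Berry–Esseen theorem then gives at most
$$\psi\left(\frac{\ell}{\sigma\sqrt{1-3\gamma}}\right)+O(1/\sigma)\le\psi(\hat D/\sigma)+O(\gamma).$$
Here we used $\psi(cu)\le c\,\psi(u)$ for $c\ge1$.

Put $m=\mu(\Gamma)$. Since $\mu[\hat X]\le\theta$, we have $m\le(1-2\gamma)^{-1}$. If $m=0$, then (15) already gives $\mu(\mathcal E)=O(\gamma)$. Otherwise (2), (15) and Jensen's inequality, with $\mu[\hat D]\le y\sigma$, give
$$\mu(\mathcal E)\le\mu[\psi(\hat D/\sigma);\Gamma]+O(\gamma)\le m\,\psi(y/m)+O(\gamma)\le\psi(y)+O(\gamma).$$
The last step uses $m\,\psi(y/m)\le\max\{1,m\}\,\psi(y)$. Together with (14) and (13), this proves (4).

Finally, $q\le\eta$ and $q'\ge1-\eta$ force $\psi(y)\ge1-2\eta-o(1)$, and hence $y\ge2\Phi^{-1}(1-\eta)-o(1)$. By (13), any fixed $y>2\Phi^{-1}(1-\eta)$ suffices for large $\sigma$. This proves (5). ∎

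### F. Selectivity: proof of Theorem 3

Every admissible switch satisfies
$$r'-r\le\frac{\delta}{1+\delta}\,r'\le x\,r'_\theta.\tag{16}$$
Part (c) follows from (16) and Theorem 1(a).

For the other parts we use the standard large-deviation estimate for binomial tails. If $0<u<1-\alpha$ is fixed and $n=(1-u)\theta/\alpha+O(1)$, then
$$\mathbb P\big(B_n\ge\theta+O(1)\big)=e^{-\theta\Lambda_\alpha(u)+o(\theta)}.\tag{17}$$
Here $\Lambda_\alpha(u)$ is $(1-u)/\alpha$ times the relative entropy of Bernoulli($\alpha/(1-u)$) with respect to Bernoulli($\alpha$), so it is positive.

**Construction.** Choose $0<u<v<\min\{x,1\}$, and then $\kappa_1\in(\kappa,1)$ with $v\kappa_1<x\kappa$. Put
$$n=\lceil(1-u)\theta/\alpha\rceil,\qquad n'=\lceil n/(1-v)\rceil,$$
and choose $\omega\in(0,1)$ with $\omega/(1-v+\omega v)=\kappa_1$.

As $\theta\to\infty$, we have $t_n\to0$ and $t_{n'}\to1$. By (8), $q'\to\kappa_1$ and $1-r/r'\to v\kappa_1<\delta/(1+\delta)$. The switch is therefore admissible for large $\theta$, and $\Sigma\ge\omega t_{n'}/t_n$.

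If $x>1-\alpha$, choose $u>1-\alpha$. Then $n<\theta$ for large $\theta$, so $t_n=0$, which proves (b). If $x<1-\alpha$, apply (17) and let $u\uparrow x$. This gives the lower bound in (a).

**Upper bound.** Rescale $\mu$ so that $r'=1$, and hence $r'_\theta=q'$. Fix $\varepsilon>0$ with $x+2\varepsilon<1-\alpha$, and let $s=\lceil(1-x-\varepsilon)\theta\rceil$. By (16) and $\theta\mu(S'\ge\theta)\le q'$,
$$(1-x)q'\le\mu[S;S'\ge\theta]\le\mu[S;S\ge s]+(1-x-\varepsilon)q'.$$
Consequently,
$$\varepsilon\kappa\le\mu[S;S\ge s]\le r_\theta+\theta\,\mu(X\ge s-1).$$
If $r_\theta\ge\varepsilon\kappa/2$, then $\Sigma\le2/(\varepsilon\kappa)$. We may therefore assume $\mu(X\ge s-1)\ge\varepsilon\kappa/(2\theta)$.

A nonempty forest has expected cluster size at least $\alpha$, so $\alpha\mu(F\ne\emptyset)\le\mu[X]\le1$. Define a probability law by using $\alpha\mu$ on nonempty forests and giving the remaining mass to the empty forest.

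Let $n=\lfloor(1-x-2\varepsilon)\theta/\alpha\rfloor$. The probability $\mathbb P(B_n\ge s-1)$ is exponentially small in $\theta$. For all large $\theta$, independently of the switch, we thus have
$$\mathbb P(X\ge s-1)\ge\frac{\alpha\varepsilon\kappa}{2\theta}\ge\mathbb P(B_n\ge s-1).$$
Now (1) and (17) give
$$r_\theta\ge\theta\mu(X\ge\theta)\ge\mathbb P(X\ge\theta)\ge\mathbb P(B_n\ge\theta)=e^{-\theta\Lambda_\alpha(x+2\varepsilon)+o(\theta)}.$$
Since $\Sigma\le1/r_\theta$, letting $\varepsilon\downarrow0$ completes the proof. ∎
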